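# The depth needed to replace multi-spike by single-spike neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a neuron that spikes $N$ times be traded for neurons that spike once, without making the network deeper? Dold and Petersen showed that it can if each reset shifts the membrane potential by a constant, and left refractory neurons open. We show that a leak or a refractory period makes extra depth unavoidable at polynomial size, and we determine how much is needed. For integrate-and-fire neurons with piecewise constant currents, a network of depth $L$ is reproduced exactly by a polynomially larger single-spike network of depth $O(L)$ without leak, $O(L\log N)$ with leak, and $O(LN)$ with a hard refractory period. The last two bounds are optimal, even for approximating a function of one variable to constant $L^1$ error. For leaky neurons with exponentially decaying currents, the same lower bounds hold at finite precision. Without a refractory period, exact reproduction of these takes precisely $LN$ layers in the worst case, at any width. Finally, one leaky neuron with piecewise constant currents is a universal approximator, and it attains rates that single-spike networks of fixed depth cannot.

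## 1 Introduction

What does a neuron gain by spiking again? Much of the approximation theory of spiking neural networks concerns neurons that spike once. Such networks can emulate ReLU networks [2]. In common models, they have only polynomially many causal pieces at fixed depth and input dimension, which limits their approximation rates [3–5]. Applications, however, mostly use leaky integrate-and-fire (LIF) neurons that spike repeatedly.

Dold and Petersen [1] connected the two settings by a transference principle. A neuron that spikes at most $N$ times is replaced by $N$ single-spike copies with thresholds $1,\dots,N$, which leaves the depth unchanged. Their argument requires each reset to shift the potential by a constant, and they leave open whether the principle survives a hard refractory period.

They count the LIF neuron among the models covered. With a leak, however, the shift caused by a reset decays. A LIF neuron with threshold $1$ that is driven towards $3/2$ spikes forever, while its copy with threshold $2$ never spikes. The question is therefore open for leaky neurons too.

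We show that the depth-preserving principle fails in both cases, and we find what replaces it. For networks of depth $L$ with at most $N$ spikes per neuron, Theorems 1 and 2 say roughly the following.

1. With piecewise constant currents, a single-spike replacement of polynomial size needs depth $\Theta(L\log N)$ if the neurons leak, and $\Theta(LN)$ if they have a refractory period. The upper bounds are exact simulations. The lower bounds hold for constant approximation error.
2. For LIF neurons with exponential synapses, these lower bounds persist at finite precision. Without a refractory period, depth $LN$ is necessary and sufficient for exact replacement, whatever the width.
3. Non-leaky refractory neurons with exponential synapses admit no exact replacement at all.

The reason is that a leak or a refractory period turns the reset into a real-valued register, which is updated once per spike. With a refractory period, any continuous piecewise linear update is possible, so each spike can act as a layer. With a leak alone, all updates are increasing. We show that $N$ increasing updates can still imitate $\log N$ layers, and that $O(\log N)$ layers suffice to evaluate them.

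Several tools come from earlier work. Separating depths by oscillating targets is due to Telgarsky [6], and our piece count is a coarse version of those in [4, 5]. Adding a value to a register and later removing it is in the spirit of Ben-Or and Cleve [7]. The closest work on the simulation side is by Yang [8]. For discrete-time neurons with fixed input, it counts spike patterns as a function of the initial potential, contrasts order-preserving with order-reversing resets, and derives parallel scans. Our simulation uses monotonicity in a similar way, but [8] does not treat single-spike networks or approximation. Implementing gates by spike times goes back to Maass [9]; see also [2]. Our finite-precision bound uses an analytic subdivision in the manner of Yomdin [10].

Section 2 fixes the setting, Section 3 states and proves the results, and Section 4 describes what remains open.

## 2 Background

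### 2.1 Learning task

An input is a vector $x\in\Omega\subseteq[0,T]^d$, and input neuron $i$ spikes once, at time $x_i$. An input spike train can be spread over several input neurons. One further input neuron, the *reference*, spikes at time $0$. A spike that has not occurred before the *horizon* $T$ is recorded as $T$.

An *affine decoder* returns an affine function of the recorded output spike times. A *latency decoder* returns one of these times minus a constant.

### 2.2 Spiking neuron models

A neuron that receives spikes at times $t^{\rm in}_j$ with weights $w_j$ obeys

$$u'=-au+I,\qquad u(0)=0,\qquad I(t)=\sum_{j:\,t^{\rm in}_j\le t}w_je^{-b(t-t^{\rm in}_j)} .$$

When $u$ reaches the threshold $1$, the neuron spikes, and $u$ is set to $0$ and held there for a time $r\ge0$. For $r=0$, this is the subtractive reset. Other thresholds can be absorbed into the weights, and we choose the time unit so that $a\in\{0,1\}$. Currents are piecewise constant if $b=0$ and decay exponentially if $b>0$.

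As in [1], a *single-spike neuron* follows the same dynamics but stops after its first spike. For $a=b=0$, it is the neuron of [2, 5]. For $a=1$ and $b=0$, its postsynaptic potential is $1-e^{-t}$, so it coincides with the single-spike neuron of [3].

### 2.3 Network architectures

Networks are acyclic, and all neurons share $(a,b,r)$. Each synapse has a weight and a non-negative delay. Two neurons may be joined by several synapses, as in [11]. The *size* is the total number of neurons and synapses. The *depth* is the length of the longest directed path, so connections within a layer count towards it.

### 2.4 Bounded number of spikes and precision

In an *$N$-spike network*, each neuron spikes at most $N$ times in $[0,T)$ for every input in $\Omega$. A single-spike network, which may have a longer horizon, *reproduces* it if the following holds. For each recorded output spike time $t_k$, there are a neuron with spike time $t$ and a constant $\Delta$ such that $\min(t-\Delta,T)=t_k$ on $\Omega$.

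Weights have *$p$ bits* if they are multiples of $2^{-p}$ of absolute value at most $2^p$.

A network has error at most $\varepsilon$ *at precision $p$* if

- its horizon is at most $p$,
- its weights and decoder coefficients are bounded by $2^p$, and
- its error stays at most $\varepsilon$ for every choice of thresholds in $[1,1+2^{-p}]$.

## 3 Results

Throughout, $N\ge2$, and $c,C>0$ denote constants that depend only on $b$ and $r$. Define

$$D=\begin{cases}1 & \text{if } r=0,\ a=0,\\ \lfloor\log_2N\rfloor & \text{if } r=0,\ a=1,\\ N-1 & \text{if } r>0.\end{cases}$$

Let $z(t)=\int_0^te^{as}\,ds$ and $\xi(x)=z(x)/z(1)$. For $m\in\mathbb N$, let $\varphi_m(\xi)=\operatorname{dist}(m\xi,2\mathbb Z)$ on $[0,1]$, extended continuously by constants. These zigzags satisfy $\varphi_m\circ\varphi_{m'}=\varphi_{mm'}$. Our targets are the square waves

$$F_K(x)=\mathbf 1\big[\varphi_K(\xi(x))<1/2\big],\qquad x\in[0,1],$$

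and errors for them are measured in $L^1([0,1])$.

**Theorem 1 (Transference with optimal depth).** *Let $b=0$.*

1. *Every $N$-spike network of depth $L$ and size $S$ with $p$-bit weights is reproduced by a single-spike network of depth at most $CLD$ and size at most $(SNp)^C$.*
2. *Suppose that $a=1$ or $r>0$. Let $L\ge1$, $m\ge2$, $0<\varepsilon<1/2$ and $K=m^{LD}$. There is an $N$-spike chain of $L$ neurons that approximates $F_K$ with error at most $\varepsilon$, using a latency decoder. It has size at most $CLN(m+N)$ and $p$-bit weights with $p\le(LNm\log_2(1/\varepsilon))^C$.*

   *In contrast, every single-spike network of depth $L'$ and size $S'$, with arbitrary real weights and an affine decoder, that approximates $F_K$ with error at most $1/20$ satisfies*
$$L'\log S'\ \ge\ c\,LD\log m .$$

Taking $m=LN$ and $\varepsilon=1/20$ shows that the depth in the first part is optimal. The chain then has size and bit length polynomial in $LN$, and every single-spike competitor of polynomial size needs depth $\Omega(LD)$. At depth $O(L)$, a competitor needs size $N^{\Omega(\log N)}$ in the leaky case and $N^{\Omega(N)}$ in the refractory case.

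**Theorem 2 (Exponential synapses).** *Let $b>0$.*

1. *Let $a=1$ and $r=0$. Every $N$-spike network of depth $L$ with $n$ neurons is reproduced by a single-spike network of depth at most $LN$ with at most $Nn$ neurons. Some $N$-spike chain of $L$ neurons is reproduced by no single-spike network of depth less than $LN$, whatever its size.*
2. *Let $a=1$ and $r\ge0$, and let $L,m,\varepsilon,K$ be as in Theorem 1. An $N$-spike chain of $L$ neurons and size at most $CLN(m+N)$ approximates $F_K$ with error at most $\varepsilon$ at precision $(LNm\log_2(1/\varepsilon))^C$. Every single-spike network of depth $L'$ and size $S'$, with an affine decoder and error at most $1/20$ at precision $p'$, satisfies*
$$L'\log(S'p')\ \ge\ c\,LD\log m .$$
3. *Let $a=0$ and $r>0$. Some neuron that spikes twice is reproduced by no single-spike network.*

The gap also appears in approximation rates for smooth targets.

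**Corollary 1 (One leaky neuron).** *Let $a=1$ and $b=r=0$. Use latency decoders and the uniform norm.*

1. *Every continuous $F:[0,1]^d\to\mathbb R$ is approximated arbitrarily well by one multi-spike neuron.*
2. *For $F(x)=2x$, one multi-spike neuron with at most $S$ synapses attains error $CS^{-c\log S}$. Every single-spike network of depth $L$ and size $S$ has error at least $S^{-CL}$.*

Thus, the polynomial lower bounds obtained from causal pieces [3, 4] carry over to non-leaky multi-spike neurons, but not to leaky ones.

### 3.1 Proofs

**The firing rule.** We call $z(t)$ the *$z$-time* of $t$. Put

$$E=e^{at}=1+az,\qquad U=\int_0^te^{as}I(s)\,ds,\qquad G=U-E,$$

regarded as functions of $z$. A delay acts on $z$-times as an affine map. Let $R$ be this map for the delay $r$. From the end of a refractory period until the next spike, $Eu-U$ is constant. Hence the $z$-times $y_k$ of the spikes satisfy

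$$y_k=\min\{z\ge R(y_{k-1}):G(z)=\rho_k\},\qquad \rho_1=0,\qquad \rho_{k+1}=U(R(y_k)),\tag{1}$$

where the search for $y_1$ starts at $0$. We call $\rho_k$ the *level*. For $r=0$, the levels increase, and (1) becomes

$$y_k=\min\{z\ge0:G(z)=\rho_k\},\qquad \rho_{k+1}=\rho_k+1+ay_k.\tag{2}$$

If also $a=0$, the levels are constants. This is the construction of [1].

A spike arriving at time $s$ with weight $w$ adds

$$we^{bs}\big(\sigma(t)-\sigma(s)\big)_+,\qquad \sigma(t)=\int_0^te^{(a-b)s'}ds',\tag{3}$$

to $U$. Synapses from the reference can therefore add any continuous function that vanishes at $0$ and is piecewise linear in $\sigma$, at the cost of one synapse per piece.

If $b=0$, then $\sigma=z$. Let $s_j$ be the $z$-times of the arrivals, and let $\mathcal C=\{j:s_j<y_k\}$ be the *causal set*. Since $G$ reaches the level from below,

$$y_k=\frac{1+\rho_k+\sum_{j\in\mathcal C}w_js_j}{\gamma(\mathcal C)},\qquad \gamma(\mathcal C)=\sum_{j\in\mathcal C}w_j-a>0.\tag{4}$$

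We use two building blocks. For $a=1$, a *pulse* of length $\eta$ is a pair of synapses with weights $w$ and $-we^{-b\eta}$, the second delayed by a further $\eta$. If the pulse starts at time $s$, its contribution to $U$ moves monotonically from $0$ to $w\sigma(\eta)e^s$ during $[s,s+\eta]$ and then stays constant.

Now let a presynaptic neuron spike at a time $s$ with $|s-s_0|\le1$. A *kick* consists of a pulse of length $1$ from this neuron and the opposite pulse from the reference, timed as if $s=s_0$. For $a=b=0$, we use single synapses in place of the pulses. The contribution of a kick vanishes before an interval of length $3$, which we may place anywhere after $s_0$. After this interval, it equals any prescribed multiple of $z(s)-z(s_0)$.

**Proof of the first part of Theorem 1.** We work with circuits on bounded real inputs whose gates compute

$$v,\qquad v_+,\qquad \mathbf 1[v\ge0],\qquad\text{or}\qquad v/\gamma .$$

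Here, $v$ is an affine function of the inputs and earlier gates. In the last type, $\gamma=\gamma_0+\sum_j\gamma_j\beta_j$ for earlier gates $\beta_j\in\{0,1\}$, and we require $v,\gamma>0$ on all inputs. All gate values are bounded, since $\gamma$ takes finitely many values.

**Lemma 1 (Circuits).** *For $b=0$, every such circuit is evaluated by a single-spike network whose depth and size exceed those of the circuit by at most a constant factor. Each gate value is an affine function of the $z$-times of at most two neurons.*

*Proof.* Suppose that the neurons representing earlier gates spike before the $z$-time $A-1$. By (3), we can choose the weights of a new neuron so that $G<0$ before $A$ and $G(z)=v+\chi(z)$ afterwards. Here, $\chi$ is any continuous piecewise linear function with $v+\chi(A)<0$ on all inputs.

For large $B$, a non-decreasing $\chi$ with at most two kinks makes the neuron spike at $B-v$, at $B-v-v_+$, or at $B-v-\mathbf 1[v\ge0]$. In the last case, $\chi$ has slope $1$ except on an interval of length $1$ where it vanishes. Differences of these times give the first three gate types.

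For a quotient, first create neurons that spike at $B+(1-\beta_j)B'$, where $B'>\sup v/\gamma$. Connect them with weights $\gamma_j$ to a neuron whose other inputs give $G=-v+\gamma_0(z-B)_+$ after $A$. It spikes at $B+v/\gamma$. ∎

Given $z(t)$ as a gate, the same construction produces a spike at $z(t+\Delta)=e^{a\Delta}z(t)+z(\Delta)$ for large $\Delta$. It thus suffices to compute the recorded spikes of one neuron from its arrivals, by a circuit of depth $O(D)$ and polynomial size.

Let $Z=z(T)$. Replace each $s_j$ by $\min(s_j,Z)$, and add an arrival at $Z$ with weight $2+\sum_j|w_j|$. Nothing changes before $T$, but now all $y_k$ exist, and we output $\min(y_k,Z)$. There are $M\le SN+1$ arrivals.

The product of a bit $\beta$ and a value $|v|\le B$ equals $(v+B\beta-B)_+-(-v+B\beta-B)_+$. Hence comparisons, selections, maxima and evaluations of $U$ and $G$ all take constant depth and polynomial size. So does multiplication by an integer given in binary.

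*Case $r>0$.* We have $s_j<y_k$ exactly if no arrival $s_i\in[R(y_{k-1}),s_j]$ satisfies $G(s_i)\ge\rho_k$. Thus (1) and (4) give $y_k$ from $y_{k-1}$ in constant depth, and all spikes in depth $O(N)$.

*Case $r=0$.* Put $\mu_j=\max\{G(s_i):s_i\le s_j\}$. The causal set for a level $\rho\ge0$ is $\mathcal C(\rho)=\{j:\mu_j<\rho\}$. If $a=0$, the levels are known, and constant depth suffices.

Let $a=1$. Start (2) from an arbitrary level $\rho\ge0$, and call the first $n$ causal sets the *itinerary* of $\rho$. Every subsequent level increases with $\rho$, so each of these sets grows with $\rho$. For fixed arrivals, there are therefore at most $nM+1$ itineraries of length $n$.

We can recognise itineraries in constant depth. Take any sets $\mathcal C_1,\dots,\mathcal C_n$, given as bits, and reject them unless all $\gamma(\mathcal C_k)>0$. Inserting (4) into (2) gives formal levels $\rho_k=A_k\rho+B_k$, where $A_k>0$ and $B_k$ is affine in the $s_j$. By induction on $k$, the sets form the itinerary of $\rho$ exactly if, for all $k$,

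$$\rho>\frac{\mu_j-B_k}{A_k}\quad(j\in\mathcal C_k),\qquad \rho\le\frac{\mu_j-B_k}{A_k}\quad(j\notin\mathcal C_k).\tag{5}$$

To decide whether some $\rho\ge0$ satisfies (5), compare every upper bound with $0$ and with every lower bound.

After clearing denominators, each comparison tests the sign of an integer combination of $1$, the $s_j$ and the $\mu_j$. Its coefficients are sums of polynomially many products of polynomially many integers, each of polynomial bit length. The sum and the product of $k$ integers with $k$ bits are computed by threshold circuits of constant depth and size $k^{O(1)}$ [12]. Hence the whole test has constant depth and polynomial size.

We now list all itineraries of lengths $1,2,4,\dots$. For length $1$, the candidates are $\emptyset$ and the sets $\{j:\mu_j\le\mu_i\}$. Every itinerary of length $2n$ is a concatenation of two of length $n$, so there are at most $(nM+1)^2$ candidates. We test all candidates in parallel and discard repetitions. We then move the survivors into $2nM+1$ slots, by counting the survivors that precede each one. Each round takes constant depth.

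After $\lceil\log_2N\rceil$ rounds, we select the itinerary that satisfies (5) with $\rho=0$. Each $y_k$ is then an integer combination of $1$ and the $s_j$, divided by a positive integer known in binary. One quotient gate per spike completes the circuit. ∎

**Proof of the second part of Theorem 1.** We construct the chain for all $b\ge0$ when $a=1$, so that it also serves for Theorem 2.

A *program* of length $N$ maps $\xi\in[-2,2]^d$ to $q_N$ through

$$q_1=\alpha_1\cdot\xi,\qquad q_{k+1}=f_k(q_k)+\alpha_{k+1}\cdot\xi ,$$

where the $f_k$ are continuous and piecewise linear with at most $m+1$ kinks. It is *monotone* if all their slopes are positive. It has *scale* $\Lambda\ge2$ if $\|\alpha_k\|_1\le\Lambda$, $|q_k|\le\Lambda-1$, and all slopes are bounded by $\Lambda$ in absolute value. For monotone programs, we also require slopes of at least $1/\Lambda$.

An *expression* is a function $g(\xi)=\alpha\cdot\xi+\sum_i\psi_i(g_i(\xi))$. The sum may be empty, the $g_i$ are expressions built earlier, and the $\psi_i$ are continuous and piecewise linear with at most $m+1$ kinks. They need not be monotone. The *cost* of the expression is $|g|=\sum_i(1+2|g_i|)$.

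**Lemma 2 (Monotone programs).** *For $0<\varepsilon<1$, every expression $g$ is approximated uniformly within $\varepsilon$ by a monotone program of length $|g|+1$. For the $k$-fold composition of $\varphi_m$, the length is $2^k$, and the scale satisfies $\log\Lambda\le C2^k\log(m/\varepsilon)$.*

*Proof idea.* The map $v\mapsto v+\delta\psi(v)$ is increasing for small $\delta$, whatever $\psi$ is. We load $g$ into the register, apply this map, and unload $g$. What remains is $\delta\psi(g)$. Each level of composition therefore only doubles the length.

*Proof.* We allow affine operations $v\mapsto\lambda v+\alpha\cdot\xi$ with $\lambda>0$, and nonlinear operations $v\mapsto f(v)$ with positive slopes. We show by induction that, for all $A\ge1$ and $\varepsilon$, some sequence with $|g|$ nonlinear operations maps every $v\in[-A,A]$ to within $\varepsilon$ of $v+g(\xi)$.

The summands of an expression can be added one after another, and its linear part is added exactly. Consider one term $\psi(g)$. Let $B\ge1$ be a Lipschitz constant of $\psi$, and put $\delta=\varepsilon/(4AB)$. Perform the following steps.

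1. Multiply by $\delta$.
2. Add $g$, with an error $|e_1|\le\varepsilon\delta/4$.
3. Apply $\mathrm{id}+\delta\psi$, whose slopes lie in $[3/4,5/4]$.
4. Add $-g$, with an error $|e_2|\le\varepsilon\delta/4$.
5. Multiply by $1/\delta$.

This uses $1+2|g|$ nonlinear operations and returns

$$v+\psi(g+\delta v+e_1)+(e_1+e_2)/\delta ,$$

which is within $\varepsilon$ of $v+\psi(g)$. To obtain a program, start at $v=0$ and merge each nonlinear operation with the affine ones that follow it.

For compositions of $\varphi_m$, we can take $A=3$ and $B=m$ throughout. The tolerances at successive levels of the recursion satisfy $\varepsilon_{j+1}=\varepsilon_j^2/(48m)$, so $\delta_j\ge(\varepsilon/48m)^{2^j}$. Between two nonlinear operations, each level contributes at most one factor $\delta_j^{\pm1}$. This gives the bound on $\Lambda$. ∎

The next lemma runs a program with one spike per step. In it, $O(\cdot)$ hides factors of at most $\exp((LNm\log_2\Lambda)^C)$, and $h>0$ is smaller than the reciprocal of a sufficiently large such factor. The *nominal time* of spike $k$ of neuron $\ell$ is $\tau_k=((\ell-1)N+k)(r+5)$. We put $\zeta_k=z(\tau_k)$ and $T=LN(r+5)+1$.

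**Lemma 3 (Programs in spike times).** *Let $a=1$, or let $a=b=0<r$. Take a program $g:[-2,2]\to[-3/2,3/2]$ of length $N$ and scale $\Lambda$, monotone if $r=0$. There is a chain of $L$ neurons, of size at most $CLN(m+N)$ and with weights $O(h^{-3})$, in which each neuron spikes $N$ times. The last spike of neuron $\ell$ has $z$-time $\zeta_N+h^2\xi_\ell$, where*

$$\xi_0=\xi(x),\qquad \xi_\ell=g(\xi_{\ell-1})+O(h).$$

*This remains true if all weights and thresholds are changed by at most $h^4$.*

*Proof.* Consider neuron $\ell$. Write $\xi=\xi_{\ell-1}$ and $h_k=(2\Lambda)^kh^3$.

*Input from the reference.* We choose increasing maps $Y_k$ on $[-\Lambda,\Lambda]$, constants $\lambda_k\ge0$ with $\lambda_1=0$, and a piecewise linear function $P$ such that

$$P(Y_k(q))-E(Y_k(q))=\lambda_k+h_kq\qquad(k\le N),\tag{6}$$

$$P(R(Y_k(q)))=\lambda_{k+1}+h_{k+1}f_k(q)\qquad(k<N).\tag{7}$$

Set $Y_N(q)=\zeta_N+h^2q$. If $r>0$, take all $\lambda_k=0$, and $Y_k(q)=\zeta_k+h_kq$ for $k<N$. Then (6) and (7) prescribe $P$ on disjoint intervals.

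If $r=0$, then $a=1$, and for $k<N$ we take

$$\lambda_{k+1}=\lambda_k+E(\zeta_k),\qquad Y_k(q)=\zeta_k+h_{k+1}f_k(q)-h_kq .$$

Now $Y_k'\ge h_k$, and (7) is equivalent to (6).

We call the intervals on which $P$ is prescribed *windows*, and the image of $Y_k$ the $k$-th *spike window*. On both sides of each window, join $P$ to zero by ramps of slope $\pm h^{-3}$. Set $P=0$ elsewhere. Then $P$ has at most $CNm$ pieces.

For $b=0$, the reference realises $P$ exactly. For $b>0$, it realises the interpolant that is linear in $\sigma$ between the kinks of $P$. On a piece of length $l$, interpolation multiplies the slope by $1+O(l)$. Windows have length $O(h^2)$ and slopes $O(1)$, so the error on them is $O(h^4)$. Ramps remain steep, and zero pieces remain zero.

*Input from the predecessor.* During $[\tau_k-4,\tau_k-1]$, a kick from the last spike of the predecessor adds $-h_k\alpha_k\xi$ to $U$. For $\ell=1$, the predecessor is the input neuron. These synapses have weights $O(h)$.

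They also transmit the earlier spikes of the predecessor, which lie within $O(h^3)$ of their nominal times. We cancel each such arrival by a reference synapse of opposite weight at the nominal arrival time. This takes at most $CN^2$ synapses, and by (3) it leaves an error $O(h^4)$ in $U$. The permitted changes of weights and thresholds also perturb (1) by $O(h^4)$.

*The spikes.* We show by induction that $y_k=Y_k(\tilde q_k)$ with $\tilde q_k=q_k+O(h)$. By (1), (6) and (7),

$$G(Y_k(q))-\rho_k=h_k\big(q-f_{k-1}(\tilde q_{k-1})-\alpha_k\xi\big)+O(h^4),$$

where the term $f_{k-1}$ is absent for $k=1$. This is negative at $q=-\Lambda$ and positive at $q=\Lambda$. Each of its zeros is $q_k+O(h)$.

It remains to exclude other spikes. Away from the spike windows and their ramps, $G\le-1+O(h)$, whereas all levels are at least $-O(h)$. On the ramp leading up to a spike window, $P-E$ is at most its value at the left end of the window. So spike $k$ does not come early.

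After spike $k$, the rest of the window and its falling ramp lie in the refractory period if $r>0$. If $r=0$, the level has risen by at least $1$, while $G\le\rho_k+O(h)$ there. So no extra spike occurs.

Finally, set $\xi_\ell=\tilde q_N$. Each hidden constant above is a product of at most $CN$ factors, each bounded by a fixed polynomial in $\Lambda$, $N$, $m$ and $e^T$. This is within the stated allowance. ∎

*The chain.* Let $\varepsilon'=c\varepsilon/K$. We need a program of length $N$ that approximates $\varphi_{m^D}$ within $\varepsilon'$. For $r>0$, take $q_1=\xi$ and $q_{k+1}=\varphi_m(q_k)$. For $r=0$, use Lemma 2 and pad with identities.

Apply Lemma 3 with $h$ so small that its error is at most $\varepsilon'$. Since $\varphi_{m^D}$ is $m^D$-Lipschitz,

$$|\xi_L-\varphi_K(\xi(x))|\le2\varepsilon'K .$$

In the last neuron, end the last spike window at $q=1/2$. If $\varphi_K(\xi(x))>1/2+3\varepsilon'K$, the last spike occurs at time $\tau_N+O(h^2)$. If $\varphi_K(\xi(x))<1/2-3\varepsilon'K$, it does not occur and is recorded as $T=\tau_N+1$. The remaining inputs have measure at most $C\varepsilon'K$. Subtracting $\tau_N$ therefore gives $F_K$ with error at most $\varepsilon$.

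We can take $\log(1/h)\le(LNm\log_2(1/\varepsilon))^C$. The last statement of Lemma 3 then allows us to round the weights to the claimed bit length. It also gives the precision claimed in Theorem 2.

*The lower bound.* We first record an observation.

> $(\ast)$ A function that is monotone on each of at most $K/4$ intervals partitioning $[0,1]$ has $L^1$ distance at least $1/16$ from $F_K$.

Indeed, such a function changes sides of $1/2$ fewer than $K/2$ times. It thus stays on one side on at least $K/2$ of the $K$ monotonicity intervals of $\varphi_K\circ\xi$. Since $\xi'\le2$, the function $F_K$ takes each of the values $0$ and $1$ on a set of measure at least $1/(4K)$ in each of them. Each such interval contributes at least $1/(8K)$ to the error.

Now take a single-spike network with $b=0$, and let $Z$ be the $z$-time of its horizon. Suppose that the recorded $z$-times of all neurons of depth less than $\ell$ are affine in $\xi$ on some interval. For a neuron of depth $\ell$, split the interval wherever the order of the $s_j$ and $Z$ changes. Then split it wherever one of the values $G(s_j)$ or $G(Z)$ changes sign.

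This gives at most $CS'^3$ pieces. Inside each piece, the neuron is either silent or has a fixed causal set, so its recorded $z$-time is affine by (4). A common refinement for all neurons of depth $\ell$ has at most $CS'^4$ pieces. In total, there are at most $S'^{CL'}$ pieces.

On each piece, the decoded output is affine in $\xi$ if $a=0$. If $a=1$, it is an affine combination of at most $S'$ logarithms of affine functions of $\xi$. In both cases, its derivative vanishes identically or has at most $S'$ zeros. By $(\ast)$, an error of at most $1/20$ forces $S'^{CL'}\ge K$. ∎

**Proof of the first part of Theorem 2.** *Upper bound.* Silence every neuron after its $N$-th spike. This changes nothing before $T$. Fix $\eta>0$, and replace each neuron of depth $\ell$ by $N$ single-spike copies. Copy $k$ runs with the lag $((\ell-1)N+k)\eta$, and inputs have lag $0$. Copy each synapse between all pairs of copies, increasing its delay by the difference of their lags.

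Let $t_1,t_2,\dots$ be the spike times of the original neuron. For $j<k$, connect copy $j$ to copy $k$ by a pulse of length $\eta$, with delay $(k-j-1)\eta$ and $w=-e^\eta/\sigma(\eta)$. Assume inductively that all earlier copies spike correctly. In the lag-corrected time of copy $k$, this pulse occupies $[t_j-\eta,t_j]$ and lowers $U$ by $e^{t_j}$.

By (2), the pulse performs the $j$-th reset slightly ahead of time. The potential of copy $k$ is therefore at most that of the original neuron before $t_{k-1}$, and equal to it from $t_{k-1}$ until $t_k$. So copy $k$ spikes at $t_k$, or never if there is no such spike. The depth is at most $LN$. This argument also applies to $b=0$.

*Lower bound.* We build a chain in which every spike grazes the threshold. Let

$$\kappa(t)=\int_0^te^{-(t-s)}e^{-bs}\,ds$$

be the postsynaptic potential. Let $\tau$ be its maximiser on $[0,\infty)$, and put $w_0=1/\kappa(\tau)$. A resting neuron that receives the weight $w_0$ at time $\tau_0$ touches the threshold at $\tau_0+\tau$. At this moment $u'=0$, so $I=1$. Reference spikes of weight $w_0-1$ at the times $\tau_k=\tau_0+k\tau$, $1\le k<N$, restart the same motion. The neuron spikes at $\tau_1,\dots,\tau_N$.

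As a function of $t$, $G$ has derivative $e^t(I-1)$. This is positive between consecutive $\tau_k$, vanishes linearly as $t\uparrow\tau_k$, and is negative after $\tau_N$.

Now add a small constant $\beta>0$ to $U$ before $\tau_0$. By (2), there are still exactly $N$ spikes. In terms of the unperturbed $G$, they satisfy

$$G(\tau_k)-G(t_k)=\beta+\sum_{j<k}(e^{\tau_j}-e^{t_j}).$$

The left side is of order $(\tau_k-t_k)^2$. Hence $\tau_k-t_k\asymp\beta^{2^{-k}}$ as $\beta\downarrow0$.

For the first neuron, a kick supplies $\beta=e^x-1$. Each later neuron starts after its predecessor has finished. A negative pulse driven by the predecessor and $N$ opposite pulses from the reference supply it with

$$\sum_{k\le N}(e^{\tau_k}-e^{t_k})\asymp\beta^{2^{-N}},$$

where $\tau_k$, $t_k$ and $\beta$ belong to the predecessor. On a sufficiently small domain $[0,x_0]$, these perturbations cause no further spikes. The last spike of the chain is thus advanced by an amount of order $x^{2^{-LN}}$.

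We claim that, for small $x>0$, the recorded spike time of a single-spike neuron of depth $\ell$ is a convergent power series in $x^{2^{-\ell}}$. This rules out every depth below $LN$.

Suppose that the arrival times at a neuron are analytic in a variable $y$ near $0$. Their order is fixed for small $y>0$. Between consecutive arrivals, the potential is given by an analytic function $V(t,y)$ with

$$\partial_t^2V+(1+b)\,\partial_tV+bV=0 .$$

If $V=1$ and $\partial_tV=0$, then $\partial_t^2V=-b\ne0$. So the zeros of $V(\cdot,0)-1$ have multiplicity at most $2$.

By the Weierstrass preparation theorem, the zeros of $V(\cdot,y)-1$ up to the horizon are, for small $y$, roots of finitely many monic polynomials of degree at most $2$ with coefficients analytic in $y$. The real ones are therefore analytic in $\sqrt y$. All comparisons between these roots, the arrival times and the horizon are constant for small $y>0$. Hence the recorded spike time is one fixed root or the horizon. The claim follows by induction. ∎

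**Proof of the second part of Theorem 2.** The chain was constructed above. For the lower bound, write $S,L,p,T$ for the size, depth, precision and horizon of the single-spike network. Put $Q=Sp$ and $\eta=2^{-C_1Q^2}$, with $C_1$ large.

Proceeding by depth, we choose a threshold for each neuron and approximate its recorded spike time $t_i(x)$ by a function $\tilde t_i(x)\in[0,T]$. This function is piecewise polynomial of degree at most $\nu=C_2Q^3$. We show that each layer multiplies the number of pieces by at most $Q^C$. The inputs are represented exactly.

*Choosing the threshold.* Consider a neuron of depth $\ell$, and discard synapses whose delay $d_j$ exceeds $T$. Let $\pi$ be a Taylor polynomial of $\kappa$ at $0$, of degree $n\le CQ^2$, with $|\pi-\kappa|\le\eta/(S2^p)$ on $[0,p]$. Set

$$\hat V(x,t)=\eta\,(t/p)^{n+1}+\sum_jw_j\,\pi\big((t-\tilde t_j(x)-d_j)_+\big).$$

The function $t\mapsto\kappa(t_+)$ is $1$-Lipschitz. On $[0,T]$, the true potential without reset therefore differs from $\hat V$ by at most

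$$e(x)=2\eta+2^p\sum_j|\tilde t_j(x)-t_j(x)| .$$

Let $t(x,\theta)$ and $\hat t(x,\theta)$ be the first times at which these two potentials are at least $\theta$, truncated at $T$. Both lie between $t(x,\theta-e(x))$ and $t(x,\theta+e(x))$. Since $t(x,\cdot)$ is monotone with values in $[0,p]$,

$$\int_{\mathbb R}|\hat t(x,\theta)-t(x,\theta)|\,d\theta\le2p\,e(x).$$

Hence some $\theta\in[1,1+2^{-p}]$ satisfies $\|\hat t-t\|_1\le2^{p+1}p\,\|e\|_1$. Fix this threshold.

*Approximating $\hat t$.* Split the current pieces wherever the order of the arrivals $\tilde t_j+d_j$ changes, and let $X$ be a resulting interval. Between consecutive arrivals, $\hat V$ is one of at most $S+1$ polynomials $V_i(x,t)$. Each has the leading term $\eta(t/p)^{n+1}$ in $t$. Consider the square-free part of

$$t\,(t-T)\prod_j\big(t-\tilde t_j(x)-d_j\big)\prod_i\big(V_i(x,t)-\theta\big),$$

normalised to be monic in $t$. Its discriminant is a non-zero polynomial in $x$ with at most $Q^C$ complex zeros.

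On a disc with real centre that avoids these zeros, the roots in $t$ are distinct holomorphic functions of $x$. Along the real diameter, each root is real everywhere or nowhere, and it annihilates the same factors throughout. The real roots keep their order. Thus $\hat t$ agrees with one fixed root on the part of $X$ inside the disc.

Markov's inequality gives $|\tilde t_j^{(k)}|\le p\,(2\nu^2/|X|)^k$ on $X$. So $|\tilde t_j|\le3p$ within complex distance $|X|/(2\nu^2)$ of $X$. There, the coefficients of $V_i-\theta$, divided by the leading one, are at most $2^{CQ^3}$. A bound of the same form follows for the roots. Its constant does not depend on $C_2$.

Cut $X$ into $2\nu^2$ equal parts. Call a part *bad* if the disc with the same centre, and with radius equal to the length of the part, contains a zero of the discriminant. Bisect the bad parts repeatedly, for $CQ^2$ generations. Each zero spoils at most three parts per generation. We obtain at most $Q^C$ parts, and those that remain bad have total length at most $\eta|X|/p$.

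On the bad parts, put $\tilde t=0$. On each other part, let $\tilde t$ be the Taylor polynomial of $\hat t$ of degree $\nu$ at the centre. By Cauchy's estimates, its error is at most $2^{CQ^3-\nu}\le\eta$ if $C_2$ is large. Finally, clip $\tilde t$ to $[0,T]$, which splits each part at most $2\nu$ times. Then $\|\tilde t-\hat t\|_1\le2\eta$. A common refinement for all neurons of depth $\ell$ still multiplies the number of pieces by at most $Q^C$.

*Conclusion.* The largest $L^1$ error $e_\ell$ up to depth $\ell$ satisfies

$$e_\ell\le2\eta+2^{p+1}p\,(2\eta+S2^pe_{\ell-1}),\qquad e_0=0 .$$

Thus $e_L\le(CSp4^p)^L\eta$. Since $L\le S$, a large $C_1$ ensures that decoding the $\tilde t_i$ in place of the $t_i$ changes the output by at most $1/100$ in $L^1$.

The resulting function has at most $Q^{CL}$ intervals of monotonicity. Its distance from $F_K$ is at most $1/20+1/100<1/16$. By $(\ast)$, $Q^{CL}\ge K$. ∎

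**Proof of the third part of Theorem 2.** A reference synapse of weight $2b$ makes a neuron spike at $t_1=(\ln2)/b$. Let the input $x\in[0,r]$ arrive with delay $t_1$ and a large weight $w$, and put $T=t_1+2r$. After the refractory period, the current is $Xe^{-bt}$ with $X=2b+we^{b(t_1+x)}$. There is exactly one further spike before $T$, and it satisfies

$$e^{bt_2}=\frac{X}{Xe^{-b(t_1+r)}-b}.$$

This is a non-affine fractional linear function of $e^{bx}$.

A single-spike neuron with causal set $\mathcal C$ instead spikes at a time $t$ with

$$e^{bt}=\frac{\sum_{j\in\mathcal C}w_je^{bt^{\rm in}_j}}{\sum_{j\in\mathcal C}w_j-b}.$$

By induction, each $e^{bt}$ in a single-spike network is given, at every input, by one of finitely many affine functions of $e^{bx}$. Each of these agrees with $e^{b(t_2+\Delta)}$ at no more than two inputs. ∎

**Corollary.** Use the construction of Lemma 3 for one neuron, with kicks from each of the $d$ inputs. Since $b=0$, the function $P$ is realised exactly, so the last spike window may be long. Define it by $E(Y_N(q))=e^{\tau_N}q$ for $q\in[1/2,\Lambda]$, and extend the horizon accordingly. Whenever $q_N\ge3/4$, the last spike occurs at time $\tau_N+\ln q_N+O(h)$.

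After adding a constant, we may assume that $F\ge0$. By Lemma 2, it suffices to approximate $e^F$ by an expression in $(\xi(x_1),\dots,\xi(x_d))$. Linear combinations of the functions $(\alpha\cdot\xi+\beta)_+$ are expressions, and they are dense in $C([0,1]^d)$ [13]. This proves the first statement.

For $F(x)=2x$, the function $e^F$ is a quadratic polynomial in $\xi$. Let $\omega(\xi)=\xi(1-\xi)$, and let $\psi$ be its piecewise linear interpolant at the points $j/m$. Then $\omega=\psi+m^{-2}\,\omega\circ\varphi_m$ on $[0,1]$. Iterating this identity, as in Yarotsky's construction [14], gives

$$\Big|\,\omega-\sum_{j<k}m^{-2j}\,\psi\circ\varphi_{m^j}\Big|\le m^{-2k}.$$

The sum is an expression of cost less than $2^{k+1}$. With $m=2^k$, the neuron has at most $C4^k$ synapses and error at most $C4^{-k^2}$, which is the claimed rate.

For a single-spike network, the piece count above gives an interval of length at least $S^{-CL}$ on which the exponential of the output is affine in $e^x$. On an interval of length $l$, every affine function differs from the square function by at least $l^2/8$ somewhere. The lower bound follows. ∎

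## 4 Limitations

Our lower bounds concern depth as the length of the longest path. The architecture of [1] also permits connections within a layer. If these are not counted, the copies in the first part of Theorem 2 fit into one layer. This restores the neuron count of [1] for LIF neurons, up to constant lags and larger weights. The resulting networks are no longer shallow in the sense that fixed-depth bounds on causal pieces require.

The separations are worst-case statements. They use parallel delayed synapses, large weights, and spike times resolved to polynomially many bits. They make no claim about networks with substantial timing noise, or about what training finds.

The classification is complete for piecewise constant currents only. For LIF neurons with exponential synapses and no refractory period, the depth needed for exact reproduction is settled. For approximation at polynomial size and precision, we leave a gap between $L\log N$ and $LN$. We give no simulation for exponential synapses combined with a refractory period. Discrete-time models, adaptive thresholds and conductance-based synapses are not treated.

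## References

[1] D. Dold and P. Petersen. Equivalence of approximation by networks of single- and multi-spike neurons. arXiv:2603.13478, 2026.

[2] A. Stanojevic, S. Woźniak, G. Bellec, G. Cherubini, A. Pantazi and W. Gerstner. An exact mapping from ReLU networks to spiking neural networks. *Neural Networks* 168 (2023), 74–88.

[3] D. Dold and P. Petersen. Causal pieces: analysing and improving spiking neural networks piece by piece. arXiv:2504.14015, 2025.

[4] D. Dold, D. Elbrächter and P. Petersen. Upper bounds on the number of causal pieces in spiking neural networks. arXiv:2610.22484, 2026.

[5] M. Singh, G. Montúfar and G. Kutyniok. Polyhedral geometry of time-to-first-spike neural networks. arXiv:2609.11227, 2026.

[6] M. Telgarsky. Benefits of depth in neural networks. *Conference on Learning Theory*, 2016.

[7] M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM Journal on Computing* 21 (1992), 54–58.

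[8] D. Yang. Hard resets compose: exact time-parallel spiking neurons via piecewise-affine map scans. arXiv:2612.11799, 2026.

[9] W. Maass. Lower bounds for the computational power of networks of spiking neurons. *Neural Computation* 8 (1996), 1–40.

[10] Y. Yomdin. Analytic reparametrization of semi-algebraic sets. *Journal of Complexity* 24 (2008), 54–76.

[11] S. M. Bohte, J. N. Kok and H. La Poutré. Error-backpropagation in temporally encoded networks of spiking neurons. *Neurocomputing* 48 (2002), 17–37.

[12] W. Hesse, E. Allender and D. A. M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. *Journal of Computer and System Sciences* 65 (2002), 695–716.

[13] M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6 (1993), 861–867.

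[14] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94 (2017), 103–114.
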